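# Logarithmic accuracy of sampled non-overshooting quasi-continuous control under random disturbances or random sampling times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The control of Ruderman and Efimov (2025b) brings a perturbed double integrator to rest in finite time without overshoot, with an amplitude limited by the gain $\gamma$ in the I. and III. quadrants. This paper determines its accuracy under a zero-order hold with step $h$. Two settings are treated: periodic sampling with independent zero-mean disturbances spread over $(-D,D)$, where $D<\gamma<8D/3$, and independent sampling intervals spread over $(0,h)$, with any gain and no disturbance. (i) In both, the largest error on $[0,T]$ of a loop started next to the origin has order $\gamma T^2/\ln^2(T/h)$, instead of the usual $h^2$, and obeys an explicit Fréchet limit law. (ii) In the second setting, every monotone homogeneous law with the same continuous-time properties gives $\limsup|x_1(t)|/t^2=\infty$ almost surely. (iii) A non-monotone damping retains these properties and attains the accuracy $h^2$ up to an arbitrarily slowly growing factor.

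**Keywords:** Second-order dynamics, quasi-continuous control, non-overshooting, zero-order hold, sliding accuracy, lower bounds

## 1. Introduction

Robust controllers for second-order systems are mostly designed in continuous time and executed with a zero-order hold. A principal quality measure of a sliding mode control is therefore the error that remains under sampling. For locally bounded homogeneous second-order sliding mode controllers this error is $O(h^2)$ whenever the sampling intervals do not exceed $h$ (Levant, 1993, 2005).

Ruderman and Efimov (2025a) introduced a quasi-continuous control that also excludes overshooting, and named its discretization as a topic for future research. Their modification (Ruderman and Efimov, 2025b) is defined on the whole plane, has a limited amplitude in the I. and III. quadrants, and admits analytic solutions. It is bounded along each trajectory but unbounded near the $x_2$-axis, so the standard accuracy results do not apply. Regularized versions of the original law were studied in Ruderman and Efimov (2025c). Other unbounded gains are known to conflict with sampling. Explicit discretizations of fixed-time systems diverge from large initial states (Levant, 2013; Efimov et al., 2017), and sampled prescribed-time controls fail under suitably chosen uncertainties (Haimovich et al., 2022). Those results concern worst cases. They do not describe a typical trajectory of a loop that has already converged.

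This paper gives such a description for the modified control in the two random settings above. A sample taken just before the output crosses zero produces a large control value, which is then held for a whole interval. The amplitude limit makes the resulting excursion so long that its mean duration is infinite. Theorem 1 derives the limit law of the error, with a constant supplied by the analytic solution. Theorem 2 shows that, under random sampling times, no monotone homogeneous redesign with the same continuous-time properties removes the excursions. Theorem 3 shows by an example that monotonicity cannot be dropped from this lower bound. The probabilistic arguments adapt the truncation method for the St. Petersburg game (Feller, 1968) and an observation of Kesten (1970) on independent summands with infinite mean.

## 2. Control system

The plant is $\dot x_1=x_2$, $\dot x_2=u+d$, with $|d|\le D<\gamma$. For $x_1\ne0$, consider the homogeneous laws

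$$u=\gamma\,\mathrm{sign}(x_1)f(q),\qquad q=-\frac{\mathrm{sign}(x_1)\,x_2}{\sqrt{\gamma|x_1|}}. \tag{1}$$

Write $q_\pm=\max\{\pm q,0\}$. The control of Ruderman and Efimov (2025b) corresponds to

$$f_0(q)=q_+^2-1 .$$

The I. and III. quadrants form the set $U=\{q\le0\}$. Their analytic solutions cover $U$ and $C_a=\{0<q<\sqrt2\}$.

Call $f$ *admissible* if it is locally Lipschitz, $|f|\le1$ on $U$, and the following holds for some $\rho_0>0$. Every continuous-time trajectory with $x_1(0)\neq0$ and $\|d\|_\infty\le\rho_0\gamma$ tends to the origin, meets the $x_2$-axis nowhere else, and has a bounded control. The bound may depend on the trajectory.

The value (1) is computed at the sampling instants and held between them. Let $\xi_0,\xi_1,\dots$ be independent with a common density $\varphi$, which is continuous on $\mathbb R$ and positive exactly on an interval $I$. The two settings are:

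- **(S1)** The sampling period is $h$, and $d=\gamma\xi_k$ on the $k$-th interval. Here $I=(-\rho,\rho)$, $\rho=D/\gamma$ and $\mathsf E\xi_k=0$.
- **(S2)** The $k$-th interval has length $h\xi_k$, with $I=(0,1)$, and $d=0$. Here we put $\rho=0$.

The variance of $\xi_k$ may be arbitrarily small. The loop starts from $x(0)=(\gamma h^2p_0,\gamma hv_0)$, with fixed $p_0\neq0$ and $v_0$. Its accuracy on a fixed horizon $T$ is

$$e(h)=\max_{[0,T]}|x_1| .$$

In all proofs, time is measured in units of $h$, and $u,d$ in units of $\gamma$. With $p=x_1/(\gamma h^2)$ and $v=x_2/(\gamma h)$, the system becomes

$$\dot p=v,\qquad \dot v=u_k+d_k\ \text{ on }[t_k,t_{k+1}),\qquad u_k=\mathrm{sign}(p_k)f(q_k), \tag{2}$$

where $\tau_k=t_{k+1}-t_k\le1$. Almost surely $t_k\to\infty$ and all $p_k\ne0$, so the value of (1) on the axis is irrelevant. System (2) does not depend on $h$, and

$$e(h)=\gamma h^2M(T/h),\qquad M(t)=\max_{[0,t]}|p|. \tag{3}$$

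For $y=\sqrt{|p|}>0$, differentiation gives

$$\dot y=-q/2,\qquad y\dot q=q^2/2-\mathrm{sign}(p)\,\ddot p. \tag{4}$$

By symmetry, local arguments are written for $p>0$.

We use locally Lipschitz functions $f\ge-1$ for which there are $\mu>0$ and $0<c<\bar q$ with

$$f\le-\rho-\mu\ \text{ on }(-\infty,c],\qquad f(\bar q)>\bar q^2/2+\rho,\qquad f>\rho\ \text{ on }[\bar q,\infty). \tag{5}$$

For $f_0$ one can take $\bar q=2$ and $c^2=\mu=(1-\rho)/2$.

**Proposition 1.**

(a) *Let a locally Lipschitz $f$ agree with $f_0$ on $(-\infty,2]$ and at arbitrarily large points. Then $f$ is admissible for every $\rho_0<1$, with finite-time convergence.*

(b) *A nondecreasing admissible $f$ satisfies $f(q)>q^2/2$ at arbitrarily large points, and satisfies (5) with $\rho=0$.*

**Proof.** (a) We follow the analysis of $x_2^2/|x_1|$ in Ruderman and Efimov (2025a). Put $c^2=\mu=(1-\rho_0)/2$. By (4), the set $\{q\ge c\}$ is invariant, and so is $\{q\le Q\}$ whenever $Q\ge2$ and $f(Q)=f_0(Q)$. Thus the control is bounded along each trajectory.

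While $q\le c$ we have $\ddot p\le-\mu$, so $q$ reaches $c$ before $p$ vanishes. Afterwards $\dot y\le-c/2$, and $y$ and $v=-qy$ vanish together in finite time. The origin cannot be left, since $p\ddot p<0$ whenever $pv>0$.

(b) If $f(0)\ge0$, then $U$ is invariant for $d=0$, which prevents convergence. Hence $f(0)<0$, and this provides $c$ and $\mu$.

Suppose that $f(q)\le q^2/2$ for all large $q$. Start at a large $q$ and take $d=-\rho_0$. By (4), $d(q^2)/d(-\ln y)\ge4\rho_0$, so $q\to\infty$. Since the control is bounded on this trajectory, the monotone function $f$ is bounded. But then a state with $q>0$ and $q^2>2\sup f$ cannot be stopped before the axis, a contradiction. ∎

## 3. Behavior of sampled trajectories

Throughout this section (5) is assumed. A sample is called *calm* if $q_k\le\bar q$. The letter $K$ denotes constants that may change from line to line and may depend on $f,\varphi,p_0,v_0$. We write $\mathsf P_k$ for the probability given $\xi_0,\dots,\xi_{k-1}$.

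### 3.1 Solutions away from the origin

Put $G=|p|+(\mathrm{sign}(p)v)_+^2/(2\mu)$.

**Lemma 1.** *There is a box $B=\{|p|\le\bar p,\ |v|\le V\}$, containing the initial state, with the following properties for all $\tau_k\in(0,1]$ and $|d_k|\le\rho$. Samples in $B$ are called visits.*

(a) *If sample $k+1$ is not calm, then $k$ and $k+1$ are visits.*

(b) *From a sample outside $B$ until the next visit, $p$ keeps its sign, $q\le\bar q$, and $G$ does not increase. For every $r>0$, this flight spends a time at most $Kr$ in $\{y\le r\}$.*

(c) *From a visit $k$ until the next visit, both $y$ and the elapsed time are at most $K(1+|u_k|)$.*

**Proof.** Let $b=1+\sup_{q\le\bar q}|f|$, which bounds the acceleration after a calm sample. We first show that, for a large $L\ge b$:

> $(*)$ After a calm sample with $y_k\ge L$ or $v_k\ge b$, one has $p>0$ and $q\le\bar q$ on the whole hold interval. If also $q_k\ge c$, then $q\ge c$ there.

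If $v_k\ge b$, then $v\ge0$ on the interval and $(*)$ is clear. Otherwise $-1\le q_k\le\bar q$, so on the interval $y=y_k(1+O(1/L))$ and $q=q_k+O(1/L)$. Hence

$$y\dot q=q^2/2-f(q)-d_k+O(1/L).$$

By (5), for large $L$ this is negative at $q=\bar q$ and positive at $q=c$. This proves $(*)$.

Set $V=\max\{\bar qL,b,|v_0|\}+b$ and $\bar p=\max\{V^2/\bar q^2,|p_0|\}$.

(a) We use induction. It suffices to show that $k$ is a visit and $|v_{k+1}|\le V$, since $|p|=v^2/q^2$. If $k$ is calm, then $y_k<L$ and $v_k<b$ by $(*)$, and both claims follow.

If $k$ is not calm, it is a visit by induction, and the acceleration is a positive constant. The inequality $v_{k+1}\ge|v_k|$ would give $p_{k+1}=p_k+\tau_k(v_k+v_{k+1})/2>0$ and $q_{k+1}<0$. Therefore $|v_{k+1}|\le|v_k|\le V$.

(b) Every sample outside $B$ satisfies the hypothesis of $(*)$. As long as the samples have $q_k\le c$, we have $\ddot p\le-\mu$, and so $\dot G\le0$. In this phase $\{p\le r^2\}$ consists of at most two time intervals, each of length at most $r\sqrt{8/\mu}$. After the first sample with $q_k>c$, we have $\dot y\le-c/2$ and $G=y^2$.

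(c) On the hold interval that follows the visit, $G\le K(1+|u_k|)^2$. Now apply (b). ∎

### 3.2 Samples near the $x_2$-axis

Let $z_k=(p_k,v_k,u_k)$. Define a continuous function $a\ge0$ of $z=(p,v,u)$ by

$$a(z)=2(2p+v)^2\varphi(-2p-2v-u)\ \text{ in (S1)},\qquad a(z)=\sqrt{(v^2-2up)_+}\,\sum_\tau\varphi(\tau)\ \text{ in (S2)}.$$

The sum runs over the simple real roots of $p+v\tau+u\tau^2/2$. In both settings, $a(z_k)>0$ exactly when some $\xi_k\in I$ gives $p_{k+1}=0\ne v_{k+1}$.

**Lemma 2.** *For $Q\ge\bar q$ one has $\mathsf P_k(q_{k+1}>Q)\le KQ^{-2}$. Moreover, $Q^2\,\mathsf P_k(q_{k+1}>Q)\to a(z_k)$ as $Q\to\infty$, uniformly for bounded $z_k$.*

**Proof.** For all $Q,\nu>0$,

$$\mathsf P_k(q_{k+1}>Q,\ |v_{k+1}|\le\nu)\le4\|\varphi\|_\infty\max\{\nu,\nu^2\}\,Q^{-2}. \tag{6}$$

In (S1), this holds because $|p_{k+1}|\le\nu^2/Q^2$ on the event and $\partial p_{k+1}/\partial\xi_k=1/2$. In (S2), the event requires $y\le\nu/Q$ and $\dot y\le-Q/2$, and along a parabola $y$ has at most two intervals of decrease. The first claim follows from (6) and Lemma 1(a).

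For the second claim, the event is $\{p_{k+1}v_{k+1}<0,\ |p_{k+1}|<v_{k+1}^2/Q^2\}$. We have

$$v_{k+1}=2p_{k+1}-(2p_k+v_k)\ \text{ in (S1)},\qquad v_{k+1}^2=v_k^2-2u_kp_k+2u_kp_{k+1}\ \text{ in (S2)}.$$

So on the event $v_{k+1}^2=\nu_0^2+O(Q^{-2})$, where $\nu_0=|2p_k+v_k|$, respectively $\nu_0^2=(v_k^2-2u_kp_k)_+$.

Fix a small $\varepsilon$. If $\nu_0\le\varepsilon$, then $a(z_k)=O(\varepsilon)$, and by (6) the same bound holds for $Q^2\mathsf P_k(q_{k+1}>Q)$ when $Q$ is large.

If $\nu_0>\varepsilon$, the event consists of one $\xi_k$-interval adjoining each root of $p_{k+1}$. Its length is $(\nu_0^2/|\partial_\xi p_{k+1}|+o(1))Q^{-2}$, uniformly, and the derivative has modulus $1/2$, respectively $\nu_0$. Uniform continuity of $\varphi$ gives the claim. ∎

### 3.3 Recurrence of the zero crossings

It remains to exclude that the loop settles into an oscillation whose samples avoid the axis.

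**Lemma 3.** *Assume (S2), or (S1) with $f=f_0$ and $\rho>3/8$. There are a compact set $Z\subset\{a>0\}$, an integer $m$ and $\theta>0$ such that, from every visit, one of the next $m$ visits has $z\in Z$ with conditional probability at least $\theta$. Almost surely, such visits have lower density at least $\theta/m$ among all visits.*

**Proof.** We first prove a deterministic claim. From every $z_0\in\mathbb R^3$, with $z_0\ne0$ in (S2), some $\xi_0,\dots,\xi_{n-1}\in I$ give $p_1,\dots,p_n\ne0$ and $a(z_n)>0$.

*The claim in (S2).* Choose $\xi_0$ with $p_1\neq0$, say $p_1>0$. As in Proposition 1(a), the continuous-time trajectory from this state enters $\{q\ge c\}$, and then $y$ decreases to zero. Its speed stays bounded because $f\ge-1$. Following it with short sampling intervals, we reach a sample with $q>c/2$ and $0<y<\min\{c/4,\sqrt{\mu/2}\}$.

If $f(q)<q^2/2$, the held parabola has a simple zero at the time $2y/(q+\sqrt{q^2-2f(q)})<1$, so $a>0$. Otherwise the velocity vanishes at the time $qy/f(q)<1$, at a point with $0\le p<y^2$. Take the next sample slightly later. Then $0<p<\mu/2$, $v>0$ is arbitrarily small, and $u\le-\mu$. The new parabola has a simple zero in $(0,1)$.

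*The claim in (S1).* Suppose it fails. Then at no reachable $z_n$, $n\ge1$, does some $\xi_n\in I$ give $p_{n+1}=0$. Indeed, this would force $2p_n+v_n=0$, and a small change of $\xi_{n-1}$ would destroy that equality while keeping the root in $I$.

For $p>0$ let $\Lambda=p+v+v_-^2/(2p)$, and put $\Lambda(-p,-v)=\Lambda(p,v)$. For $p_n>0$ we have $p_{n+1}=\Lambda_n-(1-\xi_n)/2$. Hence

$$\Lambda_n\notin\bigl((1-\rho)/2,\ (1+\rho)/2\bigr).$$

Also $\Lambda\ge|p+v|$, because $\Lambda+p+v=(2p+v)^2/(2p)$ for $v<0<p$.

The successors of a reachable state form a segment that misses the axis. On it, $p+v$ fills an open interval of length $3\rho$. Since $3\rho/2>(1-\rho)/2$, continuity gives $\Lambda\ge(1+\rho)/2$ on the whole segment. Thus $p_n$ keeps its sign for $n\ge2$, say positive.

Choose $\xi_n=3/8$ for all $n\ge2$. Then $p_{n+1}>3/8$. Multiplying $p$ and $v$ by $8/5$ yields an unperturbed sampled orbit that stays in $\{p>3/5\}$.

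We show that no such orbit exists. Put $s_n=(v_n)_-$ and $w_n=s_n^2/p_n$. If $v_n\ge0$, then $s_{n+1}\le1$. If $v_n<0$, then

$$-v_{n+1}=1+s_n-w_n\le1+p_n/4,\qquad 2p_{n+1}+1=p_n+(p_n-s_n)^2/p_n\ge p_n .$$

In both cases $s_{n+1}\le5/4+p_{n+1}/2$. At each later step with $v_n<0$, convexity in $s_n$ therefore gives

$$2(p_{n+1}-p_n)=w_n-2s_n-1\le\max\Bigl\{-1,\ \frac{25}{16p_n}-\frac94-\frac{3p_n}4\Bigr\}<-0.09 .$$

The energy $E=p+v^2/2$ then satisfies $E_{n+1}-E_n=w_n(p_{n+1}-p_n)\le-0.04\,w_n$. So $E_n$ is bounded and $w_n\to0$. But then $u_n\to-1$ and $v_n\to-\infty$, a contradiction.

*Uniformity.* By Lemmas 1(a) and 2, there is $\bar u\ge1$ such that, from any visit, the next visit has $|u|\le\bar u$ with probability at least $1/2$.

In (S2), let $\eta\le\mu$ be small. If $|z_k|<\eta$, then $k+1$ is a visit, and (6) with $Q=c$ and $\nu=2\eta$ shows that $\mu\le|u_{k+1}|\le1$ with probability at least $1/2$. So within two visits, with probability at least $1/4$, $z$ lies in the compact set $B\times[-\bar u,\bar u]$, from which $\{|z|<\eta\}$ is removed in (S2).

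Near each path given by the claim, $z_n$ depends continuously on $(z_0,\xi_0,\dots,\xi_{n-1})$, and $\varphi$ is positive. A finite cover now gives $Z$, $m$ and $\theta$. A sample with $a>0$ is a visit by Lemmas 1(a) and 2. The density statement follows from the strong law for bounded martingale differences, applied to blocks of $m$ visits. ∎

## 4. Accuracy of the modified control

### 4.1 Limit law

Let $\kappa=1+\pi/2$.

**Theorem 1.** *Let $f=f_0$. Assume (S1) with $D<\gamma<8D/3$, or (S2) with any $\gamma>0$. For fixed $T$, as $h\to0$:*

(i) *For every $\lambda>0$,*

$$\mathsf P\Bigl(e(h)\le\lambda\,\frac{\gamma T^2}{\ln^2(T/h)}\Bigr)\longrightarrow\exp\Bigl(-\frac1{\kappa\sqrt{2\lambda}}\Bigr).$$

(ii) *For $0<\beta<2$, the fraction of $[0,T]$ on which $|x_1|>\gamma T^2(h/T)^\beta$ tends to $\beta/2$ in probability.*

(iii) *For every $\varepsilon>0$, $\mathsf P(e(h)>\varepsilon)=O(1/\ln(1/h))$.*

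**Proof.** *Step 1: cycles.* Here $\bar q=2$. After a sample with $q_k>2$, the acceleration $\alpha=q_k^2-1+d_k$ exceeds $q_k^2/2$. From $v^2=v_k^2+2\alpha(p-p_k)$ it follows that $p$ stays positive and $q_{k+1}\le q_k$. In particular $a(z_k)=0$, so the visits in $Z$ are calm. Since $\alpha>2$, a run of non-calm samples lasts at most $V/2+1$.

Cut the trajectory into cycles at the calm visits, dropping an initial piece of bounded duration and height. A cycle consists of one hold interval, possibly a run of non-calm samples, and possibly a flight.

Let cycle $j$ start at sample $k$, and let $\mathsf P^j$ denote the probability given the past at that moment. Denote its duration by $\Delta_j$ and its maximum of $\sqrt{2|p|}$ by $H_j$. Let $W_j$ be the speed at the first calm sample after $k$. Up to that sample $|p|\le K(1+W_j)$, so Lemma 1(b) gives

$$\Delta_j+H_j\le K(1+W_j). \tag{7}$$

Put $Y=(q_{k+1})_+^2$ and $a_j=a(z_k)\,\mathsf E\tau_0$. The numbers $a_j$ are bounded. Always $W_j\le Y+K$. If $Y\tau_{k+1}>V+4$, the run has a single sample and $|W_j-Y\tau_{k+1}|\le V+2$. The remaining case contributes to $\mathsf P^j(W_j>s)$ at most

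$$\mathsf P^j(Y>s-K,\ \tau_{k+1}\le K/s)=O(s^{-2}).$$

Since $\tau_{k+1}\le1$ is independent of $Y$, Lemma 2 yields

$$s\,\mathsf P^j(W_j>s)=a_j+o(1),\qquad s\to\infty. \tag{8}$$

Here and in (9), the error is uniform in $j$ and in the past.

*Step 2: shape of a large cycle.* For large $W=W_j$, the motion is directed outward at the time $t^*$ at which $W$ is measured. The function $X(s)=|p(t^*+Ws)|/W^2$ solves the same sampled equation with steps at most $1/W$. It starts from $X(0)=O(1/W)$, $X'(0)=1$. By Kolmogorov's inequality, the running integral of its disturbance tends to zero in probability, uniformly on $[0,\kappa]$.

The unperturbed continuous-time solution from $(0,1)$ is the analytic solution of Ruderman and Efimov (2025b):

$$X_0(s)=s-s^2/2\ \text{ on }[0,1],\qquad X_0(s)=\tfrac12\cos^2(s-1)\ \text{ on }[1,\kappa].$$

On $[0,1/2]$ the sampled control equals $-1$, because $X'\ge(1-\rho)/2$. On $[1/2,\kappa-\varepsilon]$ the feedback is Lipschitz near $(X_0,X_0')$. By Gronwall's inequality, $(X,X')\to(X_0,X_0')$ in probability, uniformly on $[0,\kappa-\varepsilon]$. In particular, with probability tending to one there is no visit in this range.

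At its end $G=O(\varepsilon^2W^2)$, so by Lemma 1(b) the remaining time is $O(\varepsilon W)$. Thus $\Delta_j/W_j\to\kappa$ and $H_j/W_j\to1$ in conditional probability as $W_j\to\infty$. By (7), the exceptional cycles contribute $o(1)\,\mathsf P^j(W_j>s/K-1)$ to the tails at level $s$. With (8), this gives

$$s\,\mathsf P^j(\Delta_j>s)=\kappa a_j+o(1),\qquad s\,\mathsf P^j(H_j>s)=a_j+o(1). \tag{9}$$

*Step 3: eliminating $a_j$.* By Lemma 3, almost surely $\liminf n^{-1}\sum_{j<n}a_j\ge a_*$ for a constant $a_*>0$. Let $N=N(r)$ be the first $n$ with $\sum_{j<n}a_j\ge r$, capped at $\lceil2r/a_*\rceil$. The event $\{j<N\}$ is known at the start of cycle $j$. As $r\to\infty$, we have $\sum_{j<N}a_j=r+O(1)$ with probability tending to one.

Fix $\sigma>0$ and let $\pi_j=\mathsf P^j(H_j>\sigma r)=O(1/r)$. Successive conditioning gives

$$\mathsf E\prod_{j<N}\frac{\mathbf 1\{H_j\le\sigma r\}}{1-\pi_j}=1 .$$

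By (9), $\prod_{j<N}(1-\pi_j)^{-1}$ is bounded and tends to $\exp(1/\sigma)$ in probability. Hence

$$\mathsf P\Bigl(\max_{j<N}H_j\le\sigma r\Bigr)\to \exp(-1/\sigma). \tag{10}$$

Next let $\ell\to\infty$ with $\ell\le r\ln r$. By (9), $\min\{\Delta_j,\ell\}$ has conditional mean $(\kappa a_j+o(1))\ln\ell$ and conditional second moment at most $K\ell$. The centered sum is a martingale with variance $O(r\ell)=o(r^2\ln^2r)$. So, in probability,

$$\sum_{j<N}\min\{\Delta_j,\ell\}=\kappa r\ln\ell+o(r\ln r). \tag{11}$$

For $\ell=r\ln r$, the truncation is active with probability $O(1/\ln r)$. Therefore the first $N(r)$ cycles last $(\kappa+o(1))\,r\ln r$ in probability.

*Step 4: conclusions.* Put $t=T/h$ and $r_\pm=(1\pm\varepsilon)t/(\kappa\ln t)$. With probability tending to one, $t$ lies between the total durations of the first $N(r_-)$ and the first $N(r_+)$ cycles. Letting $\varepsilon\to0$ in (10) gives

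$$\mathsf P\bigl(\sqrt{2M(t)}\le\sigma t/(\kappa\ln t)\bigr)\to \exp(-1/\sigma).$$

By (3), this is (i) with $\sigma=\kappa\sqrt{2\lambda}$.

For (ii), let $\ell=t^{1-\beta/2}$. The condition in (ii) reads $y>\ell$. By Lemma 1(b), cycle $j$ spends at most $\min\{\Delta_j,K\ell\}$ in $\{y\le\ell\}$. For large $\ell$ it spends at least $\min\{\Delta_j,\ell/2\}$ there, because a cycle that leaves this set must descend to $B$ with $\dot y\ge-1$. By (11) with $r=r_\pm$, the fraction of time in $\{y\le\ell\}$ tends to $1-\beta/2$.

For (iii), group the cycles into blocks of $m+1$. By Lemma 3 and (9), the duration of a block, truncated at $t$, has conditional mean at least $(\ln t)/K$. The truncated durations of the blocks begun by time $t$ add up to at most $2t$. So the expected number of these blocks is $O(t/\ln t)$. By (9), each reaches $|p|>\varepsilon t^2/(\gamma T^2)$ with conditional probability $O(1/t)$. ∎

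**Remark 1.** By (3), statements (i) and (ii) also hold for fixed $h$ as $T\to\infty$, from any initial state with $x_1(0)\ne0$. Letting $\beta\to2$ shows that the fraction of time spent in any bounded set then tends to zero in probability.

**Remark 2.** The descent time $\pi/2$ in Step 2 agrees with equations (11)–(14) of Ruderman and Efimov (2025b). In their equation (18), the radicand should read $2\gamma x_1(0)-x_2^2(0)$.

### 4.2 Numerical illustration

The mechanism can be checked by hand in (2) with $\tau_k=1$ and $d=0$. The state $(0.4,\,0.2)$ is mapped to $(0.1,\,-0.8)$, where $u=5.4$, and the output then peaks at $12.58$. The nearby state $(0.31,\,0.2)$ is mapped to $(0.01,\,-0.8)$, where $u=63$, and the output peaks at about $1965$.

The values $\gamma=150$, $D=100$ and $h=10^{-4}$ used by Ruderman and Efimov (2025b) satisfy the gain condition for (S1). For $T=1$, the median of the limit law corresponds to $e\approx0.28$, whereas $\gamma h^2=1.5\cdot10^{-6}$. This number evaluates the leading asymptotic term and is not a simulation result.

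## 5. Accuracy of other non-overshooting controls

### 5.1 Lower bound for monotone damping

A nondecreasing $f$ means that, at a given position, a faster approach is never braked less.

**Theorem 2.** *Assume (S2) with any nondecreasing admissible $f$, or (S1) with $f=f_0$ and $D<\gamma<8D/3$. For every $h>0$ and every initial state with $x_1(0)\neq0$,*

$$\limsup_{t\to\infty}\frac{|x_1(t)|}{t^2}=\infty\quad\text{almost surely}.$$

*Consequently, $\sum_n\mathsf P\bigl(e(2^{-n}T)>\varepsilon\bigr)=\infty$ for all $T,\varepsilon>0$.*

**Proof.** By Proposition 1(b), Section 3 applies. Define

$$Q(s)=\inf\{q\ge\bar q:f(q)>s\},\qquad g(s)=Q(s)^{-2},\qquad F(s)=\int_0^sg .$$

The function $g$ is nonincreasing. If $q\ge\bar q$ and $f(q)>q^2/2$, the integral of $g$ over $[q^2/4,q^2/2]$ is at least $1/4$. Such $q$ are arbitrarily large, so $F(s)\to\infty$.

Let $k_0=0<k_1<\cdots$ be all the visits, and now let $\mathsf P^j=\mathsf P_{k_j}$. Put $Y_j=\max\{1,|u_{k_j}|\}$ and $S_j=Y_0+\dots+Y_j$. For $s\ge b$, Lemma 1(a) and monotonicity show that $Y_{j+1}>s$ exactly when $q_{k_j+1}>Q(s)$. Lemmas 1(c) and 2 therefore give

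$$t_{k_{j+1}}+1\le KS_j,\qquad \mathsf P^j(Y_{j+1}>s)\le Kg(s)\quad\text{for all }s\ge0. \tag{12}$$

Fix $A\ge6$. We claim that $\sum_jg(AS_j)=\infty$ almost surely. The function $\Phi(s)=\ln F(As)$ is concave, increasing and unbounded. By (12), $\min\{Y_{j+1},AS_j\}$ has conditional mean at most $KF(AS_j)$. Hence

$$\Phi\bigl(S_j+\min\{Y_{j+1},AS_j\}\bigr)-\Phi(S_j)$$

has conditional mean at most $KA\,g(AS_j)$. Also $\mathsf P^j(Y_{j+1}>AS_j)\le Kg(AS_j)$.

A series of nonnegative adapted terms converges almost surely on the event where the series of its conditional means converges. So on $\{\sum_jg(AS_j)<\infty\}$ the truncation is eventually inactive and $\Phi(S_j)$ stays bounded. This contradicts $S_j\ge j$ and proves the claim.

The terms $g(AS_j)$ are nonincreasing, so their sum also diverges over any index set of positive lower density. By Lemma 3, it diverges over the visits in $Z$. At such a visit with large $j$, Lemma 2 gives

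$$\mathsf P^j(Y_{j+1}>AS_j)\ge\tfrac12\bigl(\min_Za\bigr)\,g(AS_j).$$

By Lévy's conditional Borel–Cantelli lemma, $Y_{j+1}>AS_j$ infinitely often. By the same lemma, infinitely many of these control values are held for a time at least $1/2$.

For large $j$, such a hold interval ends at a time $t^*\le KS_j$ with speed at least $AS_j/2-V-1\ge AS_j/3$. The motion is then outward, as in the proof of Lemma 1(a). In $U$ the deceleration is at most $2$, so

$$\frac{|p(t^*+S_j)|}{(t^*+S_j)^2}\ge\frac{A/3-1}{(K+1)^2}.$$

Since $K$ does not depend on $A$, the first statement follows.

If the series in the theorem converged, (3) and the first Borel–Cantelli lemma would give $M(2^n)=O(4^n)$ almost surely. This contradicts the first statement. ∎

**Remark 3.** In (S2), no monotone admissible law achieves $\mathsf P(e(h)>\varepsilon)=O(\ln^{-1-\delta}(1/h))$ with $\delta>0$. The exponent $1$ that $f_0$ attains in Theorem 1(iii) is thus the best possible in this class. For comparison, the plant with no control at all satisfies $x_1(t)=O(t^2)$.

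### 5.2 Comb-shaped damping

By Proposition 1(a), overshooting is already excluded if the full damping acts on a sequence of parabolas $q=\text{const}$. A continuous trajectory cannot skip these parabolas, but the samples can be made to miss them nearly always.

**Theorem 3.** *Let $\omega$ be any nondecreasing function tending to infinity. There is a law $f$ that equals $f_0$ on $\{q\le2\}\supset U\cup C_a$ and is admissible, with finite-time convergence, for every $D<\gamma$. In (S1) with any $\gamma>D$, and in (S2), it satisfies $M(t)=o(\omega(t))$ almost surely. In particular,*

$$\frac{e(h)}{h^2\,\omega(T/h)}\to0\quad\text{in probability as }h\to0 .$$

**Proof.** Choose increasing integers $N_n\ge1$ with $\omega(\sqrt{N_n})\ge32^{n+1}$. For $n\ge2$ put

$$\varepsilon_n=2^{-n}/N_n,\qquad J_n=[2^n-\varepsilon_n,\ 2^n+\varepsilon_n].$$

Let $f=\min\{f_0,3\}$ outside the intervals $J_n$. On $J_n$, let $f$ be the tent function with value $3$ at the ends and $f(2^n)=f_0(2^n)=4^n-1$. Proposition 1(a) gives admissibility, and (5) holds with $\bar q=2$.

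Suppose that $q_k\notin\bigcup_{i\ge n}J_i$, so that $|u_k+d_k|\le4^{n-1}$. Regard $q_{k+1}$ as a function of $\xi_k$, and let $i\ge n$. Wherever $q_{k+1}\in J_i$, Lemma 1(a) gives $y_{k+1}\le V/2$. At such points:

- in (S2), equation (4) gives $y\,\partial_\xi q\ge(2^n-1/4)^2/2-4^{n-1}\ge1$;
- in (S1), direct differentiation gives $-\mathrm{sign}(p)\,y\,\partial_\xi q=1+q/(4y)\ge1$.

There are at most three $\xi_k$-intervals on which $p_{k+1}$ has constant sign. On each, $J_i$ is traversed at most once, at a rate of at least $2/V$. Hence $\mathsf P_k(q_{k+1}\in J_i)\le K\varepsilon_i$.

For large $n$, the probability that some sample $k\le N_n$ lies in $\bigcup_{i\ge n}J_i$ is therefore at most $KN_n\sum_{i\ge n}\varepsilon_i\le K2^{-n}$. By the Borel–Cantelli lemma, almost surely $\max_{k\le N_n}|u_k|\le4^{n-1}$ for all large $n$.

By the strong law of large numbers, fewer than $t^2$ samples occur up to a large time $t$. Let $n$ be minimal with $N_n\ge t^2$. Then $\omega(t)\ge32^n$, while Lemma 1(c) gives $M(t)\le K16^n$. ∎

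**Remark 4.** The clipped law $f=\min\{f_0,3\}$ also satisfies (5), so Lemma 1(c) gives $e(h)\le K\gamma h^2$ with a deterministic constant. It overshoots from states with large $q$, but it leaves every continuous-time trajectory from $U\cup C_a$ unchanged. If only those initial states matter, clipping the control at $3\gamma$ restores the usual accuracy.

## 6. Conclusion

In the two random settings considered, the modified non-overshooting control has only logarithmic accuracy under a zero-order hold. The limit law of its error does not depend on the density $\varphi$. Under random sampling times, unbounded excursions occur for every monotone admissible law, while a comb-shaped damping comes arbitrarily close to the accuracy $h^2$.

The restriction $\gamma<8D/3$ for periodic sampling enters only through Lemma 3. The sufficient gain condition of Ruderman and Efimov (2025b) implies $\gamma>4D$, so Theorems 1 and 2 cover those gains in (S2) only. Periodic sampling with $\gamma\ge 8D/3$, or with a deterministic disturbance, remains open. The results concern the unregularized laws (1).
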